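\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Propn}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Fam}{\mathcal{K}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{Jumping Distance and the Mixing Time of Liu/West Moves on Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sequential Monte Carlo sampler of Fearnhead and Taylor selects and tunes random walk and Liu/West (preconditioned Crank--Nicolson) moves by their expected square jumping distance, $g$. This paper relates $g$ to the time $\tau$ needed to mix to a fixed accuracy from a warm start, for a fixed log-concave target in $d$ dimensions. No smoothness is assumed. If the proposals use the mean and covariance of the target, up to bounded errors, then every mixture of these moves satisfies $c\,d/g\le\tau\le C(d/g)^p$. By the recently proved Kannan--Lov\'asz--Simonovits inequality, $c$, $C$ and $p$ do not depend on $d$. Any $p>2$ is allowed if the Liu/West scalings are capped at a small enough constant, and $p=1$ is allowed if the acceptance rates are bounded below. The exponent 2 cannot be lowered: on some nearly Gaussian targets, maximising $g$ selects a kernel that needs at least $d^{1-o(1)}$ steps, although another Liu/West kernel needs $O(\sqrt d)$. The proof also yields a dimension-free reverse Pinsker inequality between isotropic log-concave densities and the Gaussian.
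\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) sampler relies on MCMC moves to restore the diversity that resampling removes. The particles supply estimates of the posterior mean and covariance, so it is natural to build these moves around a fitted Gaussian (Chopin, 2002). The adaptive sampler (ASMC) of Fearnhead and Taylor (2010) does this in two ways. One is a random walk. The other is an autoregressive proposal derived from Liu and West (2001), which coincides with the preconditioned Crank--Nicolson proposal (Cotter et al., 2013) for the fitted Gaussian. ASMC chooses the type of move and its scaling by rewarding a large expected square jumping distance (ESJD).

Fearnhead and Taylor give conditions under which ASMC finds the maximiser of the ESJD. Their evidence that this maximiser mixes well is empirical. In their experiments the Liu/West scaling always moved close to the independence sampler, at acceptance rates ranging from under 3\% to over 85\%. The ESJD is an average over one step, and at a low acceptance rate it could be produced by a few mobile particles while the rest stay fixed. What, then, does the criterion guarantee?

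For the random walk, the usual justification comes from product and elliptical targets (Roberts et al., 1997; Sherlock and Roberts, 2009); see also Pasarica and Gelman (2010). For autoregressive proposals, Hairer et al.\ (2014) prove dimension-free spectral gaps under regularity conditions on the density of the target relative to the Gaussian. Andrieu et al.\ (2024) give explicit gaps when that relative density is smooth and log-concave. Tuning around a Laplace approximation is studied in arXiv:2612.17215. These results do not cover a general log-concave target with a fitted Gaussian, where the relative density may be discontinuous, unbounded and not log-concave. Indeed, an independence sampler with unbounded relative density is not geometrically ergodic (Mengersen and Tweedie, 1996).

The aim of this paper is to bound the warm-start mixing time of these moves by the quantities that ASMC observes, for every log-concave target whose moments are fitted with bounded error. The ESJD determines this mixing time up to a dimension-free power. The power can be brought arbitrarily close to 2 by capping the Liu/West scaling, and maximising the ESJD really can square the mixing time. The main step is a reverse entropy inequality, which shows that the average acceptance rate controls the mobility of most particles.

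Section \ref{s:model} defines the targets and kernels, and Section \ref{s:asmc} recalls the part of ASMC that is needed. Section \ref{s:theory} contains the general bounds. Section \ref{s:example} gives the example that attains the exponent 2, and a discussion follows. The longer proofs are in the appendices.

\section{Model}\label{s:model}

Take coordinates on $\real^d$ in which the fitted Gaussian is $\gamma=\N(0,I)$, so that Mahalanobis distance is Euclidean distance. The target is a density $\pi$ with mean $m$. Its Poincar\'e constant $C_\pi$ is the least number such that $\V_\pi f\le C_\pi\E_\pi|\nabla f|^2$ for all locally Lipschitz $f$. The standing assumption is that, for some $\kappa\ge1$,
\begin{equation}\tag{A}
\pi\text{ is log-concave},\qquad |m|^2\le\kappa,\qquad C_\pi\le\kappa,\qquad \cov(\pi)\succeq\kappa^{-1}I .
\end{equation}
The density may vanish outside a convex set. The last condition is used only for lower bounds on mixing times.

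The Kannan--Lov\'asz--Simonovits (KLS) inequality states that $C_\pi\le C_0\|\cov(\pi)\|_{\rm op}$ for every log-concave $\pi$, with $C_0$ universal (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). Hence (A) holds with a universal $\kappa$ if the moments are fitted exactly, and with a dimension-free $\kappa$ if the errors are bounded. This is the only use of KLS. The results below are stated in terms of $\kappa$.

\subsection{MCMC Kernels}

The random walk and Liu/West proposals with scaling $h$ are
\begin{align*}
q_{\rm rw}(x,\cdot)&=\N(x,h^2I),&&h>0,\\
q_{\rm lw}(x,\cdot)&=\N(\rho x,h^2I),&&h\in(0,1],\quad\rho=\sqrt{1-h^2}.
\end{align*}
For the Metropolis--Hastings kernel $K$ with proposal $q$, accepted moves at stationarity have the sub-probability density
\[
F(x,y)=\min\{\pi(x)q(x,y),\,\pi(y)q(y,x)\}.
\]
The acceptance rate, the ESJD and the Dirichlet form are
\[
a=\iint F,\qquad g=\iint|x-y|^2F,\qquad \Dir(f)=\frac12\iint\{f(x)-f(y)\}^2F .
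\]
The mixing time is
\[
\tau(K)=\min\{n:\ \|\pi_0K^n-\pi\|_{\rm TV}\le1/4\ \text{ for every density }\pi_0\le2\pi\}.
\]
Warm starts are the natural setting within SMC; see Marion et al.\ (2023). The upper bounds below hold, with other constants, for any fixed values in place of $2$ and $1/4$.

\subsection{An Auxiliary Variable}

A Liu/West proposal can be made in two Gaussian half-steps, as in Titsias and Papaspiliopoulos (2018). With $Z\sim\gamma$, put
\[
w=\pi/\gamma,\qquad w_t(x)=\E\,w(x+\sqrt{1-t}\,Z).
\]
Let $X\sim\pi$ and $U\mid X\sim\N(\rho X,\rho(1-\rho)I)$; if $\rho=0$ then $U=0$. Write $\mu$ for the law of $U$ and $\pi_u$ for the density of $X$ given $U=u$. Then $\mu$ has density $w_\rho$ with respect to $\N(0,\rho I)$, and
\[
\pi_u(x)=e^{S(u,x)}\,\N(x;u,(1-\rho)I),\qquad S(u,x)=\log\frac{w(x)}{w_\rho(u)} .
\]
The random variable $S=S(U,X)$ will be called the \emph{local log-weight}. Since $q_{\rm lw}$ is $\gamma$-reversible,
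\begin{align}
F(x,y)&=\min\{w(x),w(y)\}\int\N(x;u,(1-\rho)I)\,\N(y;u,(1-\rho)I)\,\N(\mathrm du;0,\rho I)\notag\\
&=\int e^{-\max\{S(u,x),S(u,y)\}}\,\pi_u(x)\pi_u(y)\,\mu(\mathrm du).\label{eq:F}
\end{align}
The first line is a product of positive semidefinite kernels, so $K$ is a positive operator on $L^2(\pi)$. The same holds for the random walk, where $F=\min\{\pi(x),\pi(y)\}\,\N(y;x,h^2I)$.

\section{The Adaptive SMC Sampler}\label{s:asmc}

ASMC maintains a distribution $\nu$ over kernels, and moves each particle with a kernel drawn from $\nu$. The resulting transition is the mixture $K_\nu=\int K\,\nu(\mathrm dK)$. It is reversible and positive, and its ESJD and Dirichlet form are the $\nu$-averages of those of its components.

Here the target and the fitted Gaussian are held fixed. In the many-particle limit of Fearnhead and Taylor (2010), $t$ updates of $\nu_0$ then give
\[
\nu_t(\mathrm dK)\propto\{c_0+g(K)\}^t\,\nu_0(\mathrm dK),
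\]
where $c_0\ge0$ is a constant of the algorithm. Thus $g(K_{\nu_t})$ tends to the essential supremum of $g$. The remaining question is how large $\tau(K_\nu)$ can be when $g(K_\nu)$ is nearly maximal.

For $H\in(0,1]$, let $\Fam_H$ consist of all the random walk kernels and the Liu/West kernels with $h\le H$. The choice $H=1$ imposes no restriction.

\section{Theoretical Results}\label{s:theory}

Section \ref{s:one} bounds the local log-weight by the acceptance rate. Section \ref{s:many} turns this into a bound on the mixing time. The exponent in both is
\[
p_0(h)=\frac{2}{\Psi(2\kappa h^2)},\qquad \Psi(z)=\int_0^1\frac{u}{u+z}\rmd u=1-z\log(1+1/z).
\]
The function $p_0$ is increasing and tends to $2$ as $h\to0$. Since $\Psi(z)\ge1/(2+2z)$, it satisfies $p_0(1)\le12\kappa$.

\subsection{One Step: Acceptance Rate and Entropy}\label{s:one}

Call $\pi$ \emph{regular} if $\log\pi$ is smooth with bounded Hessian. Any log-concave $\pi$ is the $L^1$ limit of the regular log-concave densities $\pi^{(n)}$ of $\sqrt{1-1/n}\,X+Z/\sqrt n$. These have means of norm at most $|m|$, and Poincar\'e constants at most $(1-1/n)C_\pi+1/n$.

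For a Liu/West kernel, define
\[
b=\iint\sqrt{w(x)w(y)}\,\gamma(x)q_{\rm lw}(x,y)\ \ge\ a,\qquad D=\E S-\tfrac12(1-\rho)|m|^2 .
\]
Here $\E S$ is an average of relative entropies. Jensen's inequality gives $\log(1/b)\le\E S$ for any target. The next result is a converse.

\begin{Propn}\label{p:entropy}
Let $\pi$ be regular and log-concave with $C_\pi\le\kappa$, and let $h\in(0,1]$. Then
\begin{equation}\label{eq:reverse}
0\le D\le p_0(h)\log(1/b).
\end{equation}
Moreover, for every $\theta\in(0,1)$,
\begin{equation}\label{eq:tail}
\E e^{-\theta S}\le\exp\{-\theta(1-\theta)\Psi(4\kappa\theta)D\}.
\end{equation}
\end{Propn}

\textbf{Proof:} See Appendix \ref{a:entropy}.\qed

\medskip
The case $h=1$ is a statement about log-concave densities alone.

\begin{Cor}\label{c:pinsker}
If $\pi$ is log-concave with mean zero and $C_\pi\le\kappa$, then
\[
{\rm KL}(\pi\,\|\,\gamma)\le-24\kappa\log\int\sqrt{\pi\gamma}\ \le\ -24\kappa\log\bigl(1-\|\pi-\gamma\|_{\rm TV}\bigr).
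\]
\end{Cor}

\textbf{Proof:} For $h=1$ and $m=0$, $D={\rm KL}(\pi\|\gamma)$ and $b=(\int\sqrt{\pi\gamma})^2$. Apply (\ref{eq:reverse}) to $\pi^{(n)}$ and use the lower semicontinuity of relative entropy. The second inequality follows from $\sqrt{\pi\gamma}\ge\min(\pi,\gamma)$.\qed

\medskip
For isotropic $\pi$ the constant is universal, by KLS. Comparisons of this kind with dimension-dependent constants are due to Meckes and Meckes (2014).

The mixing argument needs a bound on the quantiles of $S$.

\begin{Cor}\label{c:quantile}
In the setting of Proposition \ref{p:entropy}, suppose also that $|m|^2\le\kappa$ and $h\le H$. For $p>p_0(H)$ and $\epsilon\in(0,1)$ there is $C=C(\kappa,H,p,\epsilon)$ such that
\[
\prob\{S>p\log(1/a)+C\}\le\epsilon .
\]
\end{Cor}

\textbf{Proof:} Put $\beta=(1-\theta)\Psi(4\kappa\theta)$. By (\ref{eq:tail}), $\E(\beta D-S)_+\le\theta^{-1}\E e^{\theta(\beta D-S)}\le1/\theta$. Therefore
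\[
\E(S-\beta D)_+=\E S-\beta D+\E(\beta D-S)_+\le(1-\beta)D+\kappa/2+1/\theta .
\]
By Markov's inequality, with probability at least $1-\epsilon$,
\[
S\le\{1+(1-\beta)/\epsilon\}D+(\kappa/2+1/\theta)/\epsilon .
\]
Choose $\theta$ so small that the factor in braces is at most $p/p_0(H)$, and use (\ref{eq:reverse}).\qed

\subsection{Mixing Over a Number of Moves}\label{s:many}

Corollary \ref{c:quantile} allows an exceptional set of fixed probability $\epsilon$. The points within one move of a given cut may have probability of order only $h$, so the exceptional set could in principle block the cut entirely. Log-concavity rules this out, because truncating the local weight leaves a log-concave function. The following lemma is the tool.

\begin{Lem}\label{l:needle}
Let $s\in(0,1/2]$, let $\mu$ be a log-concave density on $\real^d$, and let $\mu'\le\mu$ be a log-concave function with $\int\mu'\ge1-s/30000$. If $\mu(G)\in[s,1-s]$ and $r>0$, then
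\[
\mu\bigl\{u:\ {\rm dist}(u,G)\le r,\ {\rm dist}(u,G^c)\le r,\ \mu'(u)\ge0.9\mu(u)\bigr\}\ge c\,s\min\{1,r/\sqrt{C_\mu}\},
\]
where $c>0$ is universal.
\end{Lem}

\textbf{Proof:} See Appendix \ref{a:needle}.\qed

\begin{Propn}\label{p:poincare}
Let $\pi$ be log-concave with $|m|^2\le\kappa$ and $C_\pi\le\kappa$. Let $p>p_0(H)$ and $s\in(0,1/2)$. There is $C=C(\kappa,H,p,s)$ such that, for every kernel in $\Fam_H$ and every measurable $f:\real^d\to[0,1]$,
\begin{equation}\label{eq:wpi}
\V_\pi f\le2s+C\,(1+C_\pi/h^2)\,a^{-p}\,\Dir(f).
\end{equation}
\end{Propn}

\textbf{Proof:} See Appendix \ref{a:poincare}.\qed

\medskip
The main result can now be stated.

\begin{Thm}\label{t:main}
Assume {\rm(A)}. Let $H\in(0,1]$ and $p>p_0(H)$. There are positive constants $c=c(\kappa)$ and $C=C(\kappa,H,p)$ with the following properties.
\begin{enumerate}
\item[(i)] A kernel $K\in\Fam_H$ with scaling $h$ and acceptance rate $a$ satisfies
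\[
\tau(K)\le\frac{C}{\min(1,h^2)\,a^{p}} .
\]
\item[(ii)] Every mixture $K_\nu$ of kernels in $\Fam_H$ satisfies
\[
c\,\frac{d}{g(K_\nu)}\le\tau(K_\nu)\le C\left\{\frac{d}{g(K_\nu)}\right\}^{p}.
\]
\item[(iii)] If every component of the mixture has acceptance rate at least $a_0>0$, then $\tau(K_\nu)\le C'd/g(K_\nu)$, with $C'=C'(\kappa,a_0)$.
\end{enumerate}
\end{Thm}

\textbf{Proof:} See Appendix \ref{a:main}.\qed

\medskip
This gives a guarantee for the choice made by ASMC.

\begin{Cor}\label{c:select}
In the setting of Theorem \ref{t:main}, let $\Fam\subseteq\Fam_H$. Let $g^*$ be the supremum of $g$ over $\Fam$, and let $\tau^*$ be the least mixing time of a mixture of kernels in $\Fam$. If $\nu$ is a distribution on $\Fam$ with $g(K_\nu)\ge\delta g^*$, then
\[
\tau(K_\nu)\le C(\kappa,H,p)\,(\tau^*/\delta)^p .
\]
If all kernels in $\Fam$ have acceptance rate at least $a_0$, then $\tau(K_\nu)\le C(\kappa,a_0)\,\tau^*/\delta$.
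\end{Cor}

\textbf{Proof:} The lower bound in (ii) gives $\tau^*\ge cd/g^*$. Insert this into the upper bounds in (ii) and (iii).\qed

\medskip
Fearnhead and Taylor found that suitably parameterised Liu/West moves outperformed the random walk. Under (A), they lose at most a constant factor to a random walk tuned to any fixed acceptance rate, such as $0.234$.

\begin{Cor}\label{c:dominate}
Assume {\rm(A)}. If the random walk with scaling $h$ has acceptance rate at least $a_0$, then the Liu/West kernel with scaling $\min(h,1)$ has mixing time at most $C(\kappa,a_0)$ times that of the random walk.
\end{Cor}

\textbf{Proof:} See Appendix \ref{a:main}.\qed

\section{Results for a Nearly Gaussian Target}\label{s:example}

The loss of a square is not caused by heavy tails, poor conditioning or inaccurate moments, as the next theorem shows.

\begin{Thm}\label{t:example}
Fix $H,\delta\in(0,1]$. For all large $d$ there is a smooth product density $\pi$ on $\real^d$ with mean $0$, covariance $I$ and $\sup_x\|\nabla^2\log\pi(x)+I\|_{\rm op}=o(1)$, for which the following hold. Let $g^*$ be the supremum of $g$ over $\Fam_H$.
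\begin{enumerate}
\item[(i)] Every kernel in $\Fam_H$ with $g\ge\delta g^*$ is a Liu/West kernel with $g\ge\sqrt d$. Every mixture of such kernels has $\tau\ge d^{1-o(1)}$.
\item[(ii)] The Liu/West kernel with $h=H$ has $a\ge d^{-1/2}$ and $\tau\ge d^{1-o(1)}$.
\item[(iii)] The Liu/West kernel with $h=d^{-1/4}$ has $a\to1$ and $\tau=O(\sqrt d)$.
\end{enumerate}
\end{Thm}

\textbf{Proof:} See Appendix \ref{a:example}.\qed

\medskip
These targets satisfy (A) with $\kappa=2$. Consequently, whatever the cap $H$, no exponent below 2 is possible in Theorem \ref{t:main}(i), Theorem \ref{t:main}(ii) or the first part of Corollary \ref{c:select}.

The target is a Gaussian with a small, rapid oscillation in each coordinate. Rough product targets were used by Vogrinc and Kendall (2021) to obtain anomalous scaling limits. Here the log-weight behaves under a long move like fresh Gaussian noise of some variance $\sigma^2$, as in the pseudo-marginal analysis of Pitt et al.\ (2012). The average acceptance rate is then about $e^{-\sigma^2/4}$, whereas a typical particle moves with probability about $e^{-\sigma^2/2}$. The ESJD sees only the first of these numbers.

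\section{Discussion}

Under (A), a one-step statistic certifies mixing from a warm start, and maximising it is optimal up to a dimension-free power. The best such power tends to 2 as the cap on the Liu/West scaling decreases. Its exact value without a cap is not determined here. For Theorem \ref{t:main}(i) it is strictly larger than 2, as shown at the end of Appendix \ref{a:example}.

The results suggest a safeguard for ASMC. Give half of the weight to the overall ESJD maximiser, and half to the maximiser among kernels with acceptance rate at least $a_0$. Dirichlet forms are linear in the kernel, so the proof of Theorem \ref{t:main} gives this mixture both guarantees of Corollary \ref{c:select}, each relative to its own family. On the targets of Theorem \ref{t:example} it mixes in $O(\sqrt d)$ steps.

The analysis concerns the move step for a fixed target and fitted Gaussian. It does not address the error from learning $\nu$ or the moments with finitely many particles. The dependence of the constants on the warmness and the accuracy is not claimed to be polynomial. Finally, the mixture posteriors in the experiments of Fearnhead and Taylor are not log-concave in general, and lie outside the theorems.

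\appendix

\section{Proof of Proposition \ref{p:entropy}}\label{a:entropy}

Let $B$ be a standard Brownian motion in $\real^d$ on $[0,1]$. A \emph{drift} is a progressively measurable process $v'$ with $\E\int_0^1|v'_t|^2\rmd t<\infty$. Two known tools are used.

The first is the formula of Bou\'e and Dupuis (1998), in the form given by Hariya and Watanabe (2022). If $\Phi$ is a path functional such that $e^{\Phi(B)}$ and $\Phi(B)_-$ are integrable, then
\begin{equation}\label{eq:BD}
\log\E e^{\Phi(B)}=\sup_{v'}\E\Bigl[\Phi(X')-\frac12\int_0^1|v'_t|^2\rmd t\Bigr],\qquad X'_t=B_t+\int_0^tv'_r\rmd r .
\end{equation}

The second is the F\"ollmer process (see Lehec, 2013),
\[
X_t=B_t+\int_0^tv_r\rmd r,\qquad v_t=\nabla\log w_t(X_t).
\]
For regular log-concave $\pi$, the coefficient is smooth near $(t,x)=(0,0)$ and Lipschitz in $x$ for $t$ bounded away from 0, so the solution is strong. It has $X_1\sim\pi$, and $X_t\mid X_1\sim\N(tX_1,t(1-t)I)$. The drift $v$ is a square-integrable martingale, with
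\[
v_0=m,\qquad v_1=\nabla\log w(X_1),\qquad \mathrm dv_t=\nabla^2\log w_t(X_t)\rmd B_t .
\]
Also $\mathrm d\log w_t(X_t)=v_t\cdot\mathrm dB_t+\frac12|v_t|^2\rmd t$.

Put $e(t)=\E|v_t-m|^2$ and $\ell(r)=1-\max(r,\rho)$, and note that $\ell\le1-\rho\le h^2$. Since $(X_\rho,X_1)$ has the law of $(U,X)$,
\begin{equation}\label{eq:D}
\E\log w(X_1)=\frac12\E\int_0^1|v_t|^2\rmd t,\qquad 2D=\int_\rho^1e(t)\rmd t=\int_0^1\ell(r)\rmd e(r).
\end{equation}
In particular $D\ge0$.

The proof has four parts. The first three show that
\begin{equation}\label{eq:master}
\log\E\bigl[\zeta(B_\rho)^\theta w(B_1)^{1-\theta}\bigr]\le-\theta(1-\theta)\Psi(4\kappa\theta h^2)\,D
\end{equation}
whenever $\E\zeta(B_\rho)=1$ and $\log\zeta$ is bounded below by a quadratic. The last part chooses $\zeta$. Comparing drifts at different exponents is related to the Gaussian convexity theorem of Chen (2023), which concerns convex or concave $\log w$. Here $\log w$ is only semiconcave.

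\medskip\noindent\textbf{Part 1: reduction to a quadratic problem.}
Let $v'=v+\delta$ be a drift, and put $\Delta=\int_0^1\delta_t\rmd t$. Log-concavity of $\pi$ means that $\nabla^2\log w\preceq I$, so
\[
\log w(X'_1)\le\log w(X_1)+v_1\cdot\Delta+\tfrac12|\Delta|^2 .
\]
The martingale property gives $\E\,v_1\cdot\Delta=\E\int_0^1v_t\cdot\delta_t\rmd t$. With (\ref{eq:D}) this yields
\begin{equation}\label{eq:first}
\E\Bigl[\log w(X'_1)-\frac12\int_0^1|v'_t|^2\rmd t\Bigr]\le-\frac12\E\int_0^1|\delta_t-\Delta|^2\rmd t .
\end{equation}
Applying (\ref{eq:BD}) to $\log\zeta(B_\rho)$, with the drift switched off after time $\rho$, gives
\begin{equation}\label{eq:second}
\E\Bigl[\log\zeta(X'_\rho)-\frac12\int_0^\rho|v'_t|^2\rmd t\Bigr]\le0 .
\end{equation}
Now apply (\ref{eq:BD}) to $\theta\log\zeta(B_\rho)+(1-\theta)\log w(B_1)$, whose exponential is integrable by H\"older's inequality. By (\ref{eq:first}) and (\ref{eq:second}), the left side of (\ref{eq:master}) is at most $-(1-\theta)\inf_\delta J(\delta)$, where
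\[
J(\delta)=\frac12\E\int_0^1|\delta_t-\Delta|^2\rmd t+\frac\lambda2\,\E\int_\rho^1|v_t+\delta_t|^2\rmd t,\qquad\lambda=\frac\theta{1-\theta}.
\]

\medskip\noindent\textbf{Part 2: a lower bound for $J$.}
For $J$ to be small, $\delta$ must be nearly constant in time and must cancel $v$. It cannot do both, because it does not anticipate the increments of $v$. To quantify this, define
\[
k(r)=\frac{\theta r}{r+\theta\ell(r)},\qquad \xi_t=\mathbf 1_{\{t\ge\rho\}}\int_0^tk(r)\rmd v_r,\qquad \chi_t=\int_t^1\frac{k(r)\ell(r)}r\rmd v_r .
\]
Both integrands are deterministic and bounded. By Fubini's theorem,
\[
\int_0^1\xi_t\rmd t=\int_0^1k\ell\rmd v=\int_0^1\chi_t\rmd t .
\]
Further, $\chi_t$ has conditional mean zero given the path up to time $t$. Hence $\E\,\xi_t\cdot\chi_t=0$ and
\[
\E\int_0^1(\xi_t-\chi_t)\cdot(\delta_t-\Delta)\rmd t=\E\int_0^1\xi_t\cdot\delta_t\rmd t .
\]
Insert into $J$ the pointwise inequalities
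\begin{align*}
\tfrac12|\delta-\Delta|^2&\ge-(\xi-\chi)\cdot(\delta-\Delta)-\tfrac12|\xi-\chi|^2,\\
\tfrac\lambda2|v+\delta|^2&\ge\xi\cdot(v+\delta)-\tfrac1{2\lambda}|\xi|^2 .
\end{align*}
The terms in $\delta$ cancel. Since $1+1/\lambda=1/\theta$, the It\^o isometry gives
\begin{align}
J(\delta)&\ge\E\int_0^1\Bigl(\xi_t\cdot v_t-\frac{|\xi_t|^2}{2\theta}-\frac{|\chi_t|^2}2\Bigr)\rmd t\notag\\
&=\int_0^1\ell\,\Bigl\{k-\frac{k^2}2\Bigl(\frac1\theta+\frac\ell r\Bigr)\Bigr\}\rmd e(r)=\frac12\int_0^1k\ell\rmd e .\label{eq:J}
\end{align}

\medskip\noindent\textbf{Part 3: early increments are small.}
The weight $k$ vanishes at $r=0$, so it remains to show that $\mathrm de$ has little mass there. The differential inequality used for this is due to Fathi et al.\ (2016); see also Eldan and Mikulincer (2020).

The law of $X_t$ has Poincar\'e constant at most $t^2\kappa+t(1-t)$. Applying this to each coordinate of $\nabla\log w_t$ gives
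\[
e'(t)=\E\|\nabla^2\log w_t(X_t)\|_{\rm HS}^2\ge\frac{e(t)}{t\{1+(\kappa-1)t\}} .
\]
So $e(t)\{1+(\kappa-1)t\}/t$ is nondecreasing, and $e(r)\le2\kappa r\,e(1/2)$ for $r\le1/2$. Since $e$ is nondecreasing, (\ref{eq:D}) also gives $2D\ge\frac12(1-\rho)e(1/2)$.

If $D=0$, then (\ref{eq:master}) follows from $J\ge0$. Otherwise let $R$ have the probability law $\ell\rmd e/(2D)$. The last two bounds give $\prob(R\le r)\le4\kappa r$ for $r\le1/2$, and this is trivial for larger $r$. Thus $R$ stochastically dominates the uniform law on $[0,1/(4\kappa)]$. By (\ref{eq:J}),
\[
J(\delta)\ge\theta D\,\E\frac R{R+\theta h^2}\ge\theta D\,\Psi(4\kappa\theta h^2).
\]
This proves (\ref{eq:master}).

\medskip\noindent\textbf{Part 4: two choices of $\zeta$.}
First take $\theta=1/2$ and
\[
\zeta(u)=b^{-1}\bigl\{\E\,w(u+\sqrt{1-\rho}\,Z)^{1/2}\bigr\}^2 .
\]
The half-step representation shows that $\E\zeta(B_\rho)=1$, and the left side of (\ref{eq:master}) equals $\frac12\log b$. This gives (\ref{eq:reverse}).

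Next take $\zeta=w_\rho$. The left side of (\ref{eq:master}) is then $\log\E e^{-\theta S}$, and (\ref{eq:tail}) follows because $\Psi$ is decreasing. For both choices, Jensen's inequality and regularity give the required quadratic lower bound on $\log\zeta$.\qed

\section{Proof of Lemma \ref{l:needle}}\label{a:needle}

The needle decomposition of Klartag (2017, Theorems 1.2 and 1.5) is used in the following form. Suppose that $\int\varphi=0$ and $\int(1+|x|)|\varphi|<\infty$. Then Lebesgue measure on $\real^d$ disintegrates over a partition into line intervals and points, and $\varphi$ integrates to zero on almost every piece. The measures on the intervals have log-concave densities, and one 1-Lipschitz function on $\real^d$ has slope one along almost every interval. For $d=1$ the whole line serves as the only interval.

Apply this to $\varphi=\{\mathbf 1_G-\mu(G)\}\mu$. It expresses $\mu$ as a mixture of one-dimensional log-concave probability densities $f$, each giving mass $\mu(G)$ to $G$. Single points carry no weight, since $\varphi\ne0$ where $\mu>0$. On each interval, $\tilde f=f\mu'/\mu$ is also log-concave, because it is proportional to $\mu'$ times the density of the Lebesgue piece.

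The mean of $\int(f-\tilde f)$ is at most $s/30000$. The mean of the variance $\sigma^2$ of $f$ is at most the $\mu$-variance of the 1-Lipschitz function, which is at most $C_\mu$. By Markov's inequality, intervals of total weight at least $1/2$ satisfy
\begin{equation}\label{eq:good}
\int(f-\tilde f)\le s/7500,\qquad\sigma^2\le4C_\mu .
\end{equation}
Fix such an interval. Let $T(x)$ be the smaller of the two tail masses of $f$ at $x$, and put $I_j=\{T\ge s/j\}$. Log-concavity gives
\[
|(\log f)'|\le f/T\quad\text{a.e.},\qquad f\ge c\,T/\sigma .
\]
The first bound follows by comparing $\log f$ with its tangent. The second is the one-dimensional isoperimetric inequality (Bobkov, 1999).

The key claim is that $\tilde f\ge0.9f$ throughout $I_8$. Suppose that this fails at $x\in I_8$. The two intervals of mass $s/320$ adjacent to $x$ lie in $I_{16}$. On each of them $\log f$ varies by at most $(16/s)(s/320)=0.05$, so $f\ge0.95f(x)$ there. As $\tilde f$ is unimodal, on one of the two intervals
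\[
\tilde f\le\tilde f(x)<0.9f(x)\le\tfrac{18}{19}f .
\]
Then $\int(f-\tilde f)\ge s/6080$, which contradicts (\ref{eq:good}).

The interval $I_4$ has mass $1-s/2$, so it meets both $G$ and $G^c$. It therefore contains a point $z$ in the closure of both. Every point of $[z,z+r]\cap I_8$ belongs to the set in the lemma, and this interval has mass at least $\min\{s/8,\,csr/(8\sigma)\}$. Averaging over the intervals that satisfy (\ref{eq:good}) completes the proof.\qed

\section{Proof of Proposition \ref{p:poincare}}\label{a:poincare}

\noindent\textbf{Part 1: truncation.}
Suppose first that $\pi$ is regular and that the kernel is Liu/West. Put $\epsilon=s/60000$, and let $M=p\log(1/a)+C$ be the threshold in Corollary \ref{c:quantile}. Define
\[
\pi'_u(x)=\pi_u(x)\min\{1,e^{M-S(u,x)}\},\qquad F'(x,y)=\int\pi'_u(x)\pi'_u(y)\,\mu(\mathrm du).
\]
Then $F'$ is symmetric with total mass at most one, and (\ref{eq:F}) gives $F\ge e^{-M}F'$. The masses $\beta(u)=\int\pi'_u$ satisfy $\int\beta\rmd\mu\ge1-\epsilon$.

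If $\rho>0$, then $\mu$ is a log-concave density and
\[
\mu(u)\pi'_u(x)=\min\bigl\{\pi(x)\,\N(u;\rho x,\rho(1-\rho)I),\ e^M\mu(u)\,\N(x;u,(1-\rho)I)\bigr\}.
\]
Both terms are jointly log-concave in $(u,x)$, and hence so is their minimum. By Pr\'ekopa's theorem, $\mu'=\beta\mu$ is log-concave.

\medskip\noindent\textbf{Part 2: flow across a cut.}
It will be shown that, with $c$ universal,
\begin{equation}\label{eq:flow}
F'(A\times A^c)\ge\phi:=c\,s\,(1+C_\pi/h^2)^{-1/2}\qquad\text{whenever }\pi(A)\in[s,1-s].
\end{equation}
This is a conductance bound for sets that are not too small, in the manner of Lov\'asz and Simonovits (1993). Put $P(u)=\pi_u(A)$ and $G=\{P>1/2\}$.

Suppose that $\mu(G)\notin[s/2,1-s/2]$, which is always so if $\rho=0$. Since $\int P\rmd\mu=\pi(A)$, it follows that $\int P(1-P)\rmd\mu\ge s/4$. Also
\[
\pi'_u(A)\pi'_u(A^c)\ge P(u)\{1-P(u)\}-\{1-\beta(u)\}.
\]
Thus $F'(A\times A^c)\ge s/4-\epsilon$, which suffices.

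Now suppose that $\mu(G)\in[s/2,1-s/2]$. Here
\[
\pi_u(x)\propto\pi(x)\exp\{(u\cdot x-\rho|x|^2/2)/(1-\rho)\},
\]
so the Brascamp--Lieb inequality gives $\cov(\pi_u)\preceq\rho^{-1}(1-\rho)I$. Therefore
\[
|\nabla P(u)|=\frac{|\cov_{\pi_u}(\mathbf 1_A(X),X)|}{1-\rho}\le\frac1{2\sqrt{\rho(1-\rho)}} .
\]
Take $r=0.4\sqrt{\rho(1-\rho)}$. A point $u$ within distance $r$ of both $G$ and $G^c$ has $P(u)\in[0.3,0.7]$. If also $\beta(u)\ge0.9$, then $\pi'_u(A)\pi'_u(A^c)\ge0.04$. Finally, $C_\mu\le\rho^2C_\pi+\rho(1-\rho)$ and $1-\rho\ge h^2/2$, so
\[
r^2/C_\mu\ge0.16/(1+2C_\pi/h^2).
\]
Lemma \ref{l:needle}, with $s/2$ in place of $s$, now gives (\ref{eq:flow}).

\medskip\noindent\textbf{Part 3: from sets to functions.}
Let $t_1\le t_2$ be quantiles of $f$ under $\pi$, of orders $s$ and $1-s$. Then $\V_\pi f\le(t_2-t_1)^2+2s$. For $t_1<t<t_2$, the bound (\ref{eq:flow}) applies to $A=\{f>t\}$. Integrating over $t$ gives
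\[
\iint|f(x)-f(y)|F'\ge2\phi\,(t_2-t_1).
\]
Since $F'$ has mass at most one, the Cauchy--Schwarz inequality gives
\[
\Dir(f)\ge\tfrac12e^{-M}\iint\{f(x)-f(y)\}^2F'\ge2e^{-M}\phi^2(t_2-t_1)^2 .
\]
This proves (\ref{eq:wpi}) for regular $\pi$.

\medskip\noindent\textbf{Part 4: limits.}
For general $\pi$, apply the result to $\pi^{(n)}$. Convergence of the targets in $L^1$ implies convergence of $F$ in $L^1$, and so of $a$, $\Dir(f)$ and $\V_\pi f$.

For the random walk with scaling $h$, apply the Liu/West result to the law of $X/R$ with scaling $h/R$, where $R\ge\max(1,h/H)$. The hypotheses still hold, and the ratio $C_\pi/h^2$ is unchanged. In the original coordinates the proposal is $\N(\sqrt{1-h^2/R^2}\,x,h^2I)$. As $R\to\infty$, its density $F$ converges in $L^1$ to that of the random walk, and (\ref{eq:wpi}) passes to the limit.\qed

\section{Proofs of Theorem \ref{t:main} and Corollary \ref{c:dominate}}\label{a:main}

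\noindent\textbf{Upper bounds.}
Suppose that a positive reversible kernel satisfies
\begin{equation}\label{eq:linear}
\Dir(f)\ge\lambda\,(\V_\pi f-1/32)_+\qquad\text{for all }f:\real^d\to[0,1].
\end{equation}
Given $\pi_0\le2\pi$, put $f=\pi_0/(2\pi)$. The spectral theorem gives $\Dir(K^nf)\le\sup_{x\in[0,1]}x^{2n}(1-x)\le1/(2n)$. Hence
\[
\|\pi_0K^n-\pi\|_{\rm TV}^2\le\V_\pi(K^nf)\le\frac1{32}+\frac1{2n\lambda},
\]
and $\tau\le\lceil16/\lambda\rceil$. For any $p'>p_0(H)$, Proposition \ref{p:poincare} with $s=1/64$ gives (\ref{eq:linear}) for a kernel in $\Fam_H$, with
\begin{equation}\label{eq:lambda}
\lambda=c\min(1,h^2)\,a^{p'}.
\end{equation}
This proves (i). Other values of the warmness and accuracy require only a different $s$.

Since $\pi$ is log-concave and $\E|X|^2\le\kappa(d+1)$, Borell's lemma gives $\E|X|^{2j}\le C(j,\kappa)d^j$ for $j\ge1$. Both marginals of $F$ are at most $\pi$, and both proposals satisfy $|Y-X|\le h(|X|+|Z|)$. It follows that $\iint|x-y|^{2j}F\le C\{d\min(1,h^2)\}^j$. H\"older's inequality then gives, for each $\beta\in(0,1)$,
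\begin{equation}\label{eq:holder}
g\le C(\beta,\kappa)\,d\min(1,h^2)\,a^\beta .
\end{equation}
Choose $p'\in(p_0(H),p)$ and $\beta=p'/p$. By (\ref{eq:lambda}) and (\ref{eq:holder}), every kernel in $\Fam_H$ satisfies (\ref{eq:linear}) with $\lambda=c(g/d)^p$. Average this over $\nu$ and use Jensen's inequality. The mixture then satisfies (\ref{eq:linear}) with $\lambda=c\{g(K_\nu)/d\}^p$. As $g/d$ is bounded, the upper bound in (ii) follows.

If $a\ge a_0$, then (\ref{eq:lambda}) and (\ref{eq:holder}), with $H=1$ and $p'=13\kappa$, allow $\lambda=c(\kappa,a_0)\,g/d$. Averaging proves (iii).

\medskip\noindent\textbf{Lower bound.}
Some coordinate $x_i$ has expected square jump at most $g/d$ under $K_\nu$. Its marginal density is log-concave with variance at least $1/\kappa$, and so is bounded by $\sqrt\kappa$. Let $z$ be its median, and put
\[
r=0.1/\sqrt\kappa,\qquad f(x)=\min\{1,(x_i-z)_+/r\}.
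\]
Then $\pi(f=0)=1/2$, $\pi(f=1)\ge0.4$ and $\Dir(f)\le50\kappa g/d$. For $\pi_0=\pi(\,\cdot\mid f=0)$, the spectral theorem gives
\[
\pi_0K_\nu^n(f=1)\le4\langle f,(I-K_\nu^n)f\rangle_\pi\le4n\,\Dir(f).
\]
The distance from $\pi$ after $n$ steps is therefore at least $0.4-200\kappa ng/d$. This proves the lower bound in (ii).\qed

\medskip\noindent\textbf{Proof of Corollary \ref{c:dominate}.}
Constants here depend on $\kappa$ and $a_0$. Put $h_1=\min(h,1)$ and $O(z)=\int\min\{\pi(x),\pi(x+z)\}\rmd x$. The random walk has acceptance rate $\E\,O(hZ)$. The function $O$ is even and log-concave, so $\E\,O(h_1Z)\ge a_0$. Chebyshev's inequality in the direction $z$ gives $O(z)\le4\kappa/|z|^2$. Together with $\prob(|Z|^2\le td)\le\sqrt{et}$, this forces $h_1^2d\le C$.

Give both proposals the scaling $h_1$. With $Y=X+h_1Z$ and $\beta=(1-\rho)/h_1\le h_1$,
\[
\log\frac{q_{\rm rw}(X,Y)}{q_{\rm lw}(X,Y)}=\beta X\cdot Z+\tfrac12\beta^2|X|^2 ,
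\]
and the mean absolute value of this is at most $C$. So $q_{\rm lw}\ge c\,q_{\rm rw}$ outside a set of $\pi q_{\rm rw}$-probability at most $a_0/4$. Outside this set and its transpose, $F_{\rm lw}\ge cF_{\rm rw}$. The Liu/West acceptance rate is therefore at least $ca_0/2$, and its mixing time is at most $C/h_1^2$ by (i). The random walk with scaling $h$ has mixing time at least $c/h_1^2$, by (ii) and (\ref{eq:holder}).\qed

\section{Proof of Theorem \ref{t:example}}\label{a:example}

Put $L=\log d$, $\omega=d^{1/4}/L$, $\sigma^2=2L-4L^{3/4}$ and $\epsilon^2=2\sigma^2/d$. Define
\[
\eta_\omega(x)=\cos\omega x+(\omega^2-1)e^{-\omega^2/2}-\omega^2e^{-(\omega^2-1)/2}\cos x,\qquad w(x)=\prod_{i=1}^d\{1+\epsilon\eta_\omega(x_i)\}.
\]
Under $\N(0,1)$, the function $\eta_\omega$ is orthogonal to $1$, $x$ and $x^2$, and $\E\eta_\omega^2=\frac12+O(d^{-2})$. Hence $\pi=w\gamma$ is a density with mean $0$ and covariance $I$. The Hessian of $\log w$ has norm $O(\epsilon\omega^2)=o(1)$, so (A) holds with $\kappa=2$ by the Brascamp--Lieb inequality.

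Call a Liu/West scaling \emph{large} if $\omega h\ge L$. For a large scaling and a scalar $Z\sim\N(0,1)$,
\begin{equation}\label{eq:forget}
\sup_x|\E\,\eta_\omega(\rho x+hZ)|\le e^{-\omega^2h^2/2}+O(\omega^2e^{-\omega^2/2})\le d^{-2}.
\end{equation}

\medskip\noindent\textbf{Part 1: large scalings mix slowly.}
By (\ref{eq:forget}), the probability of leaving $x$ is at most
\[
\E\,w(\rho x+hZ)/w(x)\le2/w(x).
\]
The same bound holds for any mixture of large scalings. Under $\pi$, $\log w$ has mean $\sigma^2/2+o(1)$ and variance $O(L)$. So $w\ge N:=d\,e^{-3L^{3/4}}$ with probability $1-o(1)$.

Start the chain from $\pi(\,\cdot\mid x_1>0)\le2\pi$. With probability at least $0.8-o(1)$ it makes no move in the first $N/10$ steps. Since $\pi(x_1>0)=1/2$, it follows that $\tau\ge N/10=d^{1-o(1)}$.

\medskip\noindent\textbf{Part 2: the ESJD prefers large scalings.}
Take $h=H$, which is large. Expanding the square roots in each coordinate and using (\ref{eq:forget}) gives
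\[
b=\{1-\epsilon^2/8+O(\epsilon^3)\}^d=\{1+o(1)\}\,e^{-\sigma^2/4}.
\]
Let $\tilde\E$ denote expectation under the density $b^{-1}\sqrt{w(x)w(y)}\,\gamma(x)q_{\rm lw}(x,y)$. Under this law, $W=\log\{w(x)/w(y)\}$ is a sum of $d$ independent symmetric terms of size $O(\epsilon)$. By Jensen's inequality, for large $d$,
\[
a=b\,\tilde\E e^{-|W|/2}\ge b\,e^{-C\sigma}\ge d^{-1/2}e^{L^{3/4}/2}.
\]
With Part 1, this proves (ii).

The proposed square jump exceeds $H^2d/4$ except with probability $e^{-cd}$. Hence $g^*\ge cH^2\sqrt d\,e^{L^{3/4}/2}$. A Liu/West scaling that is not large has $g\le2h^2d\le2L^4\sqrt d=o(g^*)$. For the random walk, strong log-concavity gives
\[
\int\min\{\pi(x),\pi(x+z)\}\rmd x\le\int\sqrt{\pi(x)\pi(x+z)}\rmd x\le e^{-|z|^2/16},
\]
so $g=O(1)$ uniformly in $h$. Every kernel with $g\ge\delta g^*$ is therefore Liu/West with a large scaling, and (i) follows from Part 1.

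\medskip\noindent\textbf{Part 3: a small scaling mixes quickly.}
Take $h=d^{-1/4}$, and let $(X,Y)$ have density $\gamma q_{\rm lw}$. The function $\varphi=(1+\epsilon\eta_\omega)^{1/2}$ is $O(\epsilon\omega)$-Lipschitz, so
\[
1-b\le\tfrac d2\,\E\{\varphi(X_1)-\varphi(Y_1)\}^2=O(d\epsilon^2\omega^2h^2)=O(1/L).
\]
By the Cauchy--Schwarz inequality, $1-a=\frac12\E|w(X)-w(Y)|\le\sqrt{2(1-b)}\to0$. Theorem \ref{t:main}(i) gives $\tau=O(h^{-2})=O(\sqrt d)$, which is (iii).\qed

\medskip\noindent\textbf{Remark on $H=1$.}
Replace $\eta_\omega$ by $\eta=\eta_\omega+\eta_{2\omega}$, with $\omega$ fixed and so large that $\E\eta^3>0$; the limit as $\omega\to\infty$ is $3/4$. Hold a small $\epsilon>0$ fixed as $d$ grows. Put
\[
k=\E(1+\epsilon\eta)\log(1+\epsilon\eta),\qquad r=-2\log\E\sqrt{1+\epsilon\eta}.
\]
Taylor expansion gives $k-2r=\epsilon^3\E\eta^3/12+O(\epsilon^4)>0$. At $h=1$, the arguments of Parts 1 and 2 give $\tau\ge e^{dk-O(\sqrt d)}$ and $a\ge e^{-dr-O(\sqrt d)}$. So Theorem \ref{t:main}(i) with $H=1$ requires $p\ge k/r>2$.

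\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrieu, C., A. Lee, S. Power and A. Q. Wang (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Annals of Applied Probability} 34. arXiv:2211.08959.
\item \emph{Autoregressive proposals based upon Laplace approximations} (2026). arXiv:2612.17215.
\item Balasubramanian, K. and S. Kasiviswanathan (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\item Bizeul, P., B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\item Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability} 27.
\item Bou\'e, M. and P. Dupuis (1998). A variational representation for certain functionals of Brownian motion. \emph{Annals of Probability} 26.
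\item Chen, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv preprint.
\item Chopin, N. (2002). A sequential particle filter method for static models. \emph{Biometrika} 89.
\item Cotter, S. L., G. O. Roberts, A. M. Stuart and D. White (2013). MCMC methods for functions: modifying old algorithms to make them faster. \emph{Statistical Science} 28.
\item Eldan, R. and D. Mikulincer (2020). Stability of the Shannon--Stam inequality via the F\"ollmer process. \emph{Probability Theory and Related Fields} 177.
\item Fathi, M., E. Indrei and M. Ledoux (2016). Quantitative logarithmic Sobolev inequalities and stability estimates. \emph{Discrete and Continuous Dynamical Systems} 36.
\item Fearnhead, P. and B. M. Taylor (2010). An adaptive sequential Monte Carlo sampler. arXiv:1005.1193.
\item Hairer, M., A. M. Stuart and S. J. Vollmer (2014). Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Annals of Applied Probability} 24.
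\item Hariya, Y. and S. Watanabe (2022). The Bou\'e--Dupuis formula and the exponential hypercontractivity in the Gaussian space. \emph{Electronic Communications in Probability} 27.
\item Klartag, B. (2017). Needle decompositions in Riemannian geometry. \emph{Memoirs of the American Mathematical Society} 249.
\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 49.
\item Liu, J. and M. West (2001). Combined parameter and state estimation in simulation-based filtering. In \emph{Sequential Monte Carlo Methods in Practice}. Springer.
\item Lov\'asz, L. and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures and Algorithms} 4.
\item Marion, J., J. Mathews and S. C. Schmidler (2023). Finite-sample complexity of sequential Monte Carlo estimators. \emph{Annals of Statistics} 51. arXiv:1803.09365.
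\item Meckes, E. S. and M. W. Meckes (2014). On the equivalence of modes of convergence for log-concave measures. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\item Mengersen, K. L. and R. L. Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Annals of Statistics} 24.
\item Pasarica, C. and A. Gelman (2010). Adaptively scaling the Metropolis algorithm using expected squared jumped distance. \emph{Statistica Sinica} 20.
\item Pitt, M. K., R. S. Silva, P. Giordani and R. Kohn (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. \emph{Journal of Econometrics} 171.
\item Roberts, G. O., A. Gelman and W. R. Gilks (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Annals of Applied Probability} 7.
\item Sherlock, C. and G. Roberts (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. \emph{Bernoulli} 15.
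\item Titsias, M. K. and O. Papaspiliopoulos (2018). Auxiliary gradient-based sampling algorithms. \emph{Journal of the Royal Statistical Society, Series B} 80.
\item Vogrinc, J. and W. S. Kendall (2021). Counterexamples for optimal scaling of Metropolis--Hastings chains with rough target densities. \emph{Annals of Applied Probability} 31.
\end{list}

\end{document}
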